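# TRAM: Weighted $L_1$ Performance Loss Bounds for Aggregated MDPs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust state aggregation guarantees a performance loss of $2\epsilon/(1-\gamma)$, where $\epsilon$ is the worst-case error in approximating the value function of the best aggregated policy. We show that the worst-case error can be replaced by an average error, multiplied by the usual concentration coefficient, while keeping the running time polynomial. The $L_\infty$ guarantee is retained and can be divided by any fixed integer. Our algorithm solves linear programs and returns a finite-memory controller that observes only aggregate states. With a simulator, its cost is independent of the number of original states. The memory is necessary: efficiently computed stationary policies can guarantee a loss proportional to the square root of the average Bellman residual, and no better exponent is possible unless the exponential time hypothesis fails.

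## 1 Introduction

State aggregation makes a large Markov decision process (MDP) manageable by grouping its states and acting on the group alone. An aggregation method is judged by its *performance loss* $\rho(\pi^\star)-\rho(\tilde\pi)$. Here $\rho$ is the $\gamma$-discounted return, $\tilde\pi$ is the computed policy, and $\pi^\star$ is the best stationary policy that respects the grouping. The RAAM algorithm of Petrik and Subramanian (2014, Theorem 4.1) lets an adversary pick the state within each group and guarantees

$$\rho(\pi^\star)-\rho(\tilde\pi)\le \frac{2\,\epsilon_\infty(\pi^\star)}{1-\gamma}, \tag{1.1}$$

where $\epsilon_\infty(\pi^\star)$ is the $L_\infty$ error of the best piecewise constant approximation of the value function of $\pi^\star$.

One rare, badly grouped state can make (1.1) vacuous. The second part of the same theorem assumes a concentration coefficient $C$ and averages the error across groups, but it still takes the worst state within each group. Averaging within groups has required either a further assumption on the occupancy frequencies of all policies (Petrik and Subramanian, 2014, Theorem 4.4) or an optimization that is NP-hard in general (Petrik, 2012). Later analyses of aggregation also charge for the worst state in a group (Dong *et al.*, 2019; Agarwal *et al.*, 2020; Efroni *et al.*, 2020; Russo, 2020).

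We remove this restriction with an algorithm called TRAM (target-based robust aggregation for MDPs). For every fixed integer $k\ge1$ and any accuracy $\delta$, it runs in polynomial time and guarantees

$$\rho(\pi^\star)-\rho(\tilde\pi)\le \frac{\gamma^k}{1-\gamma^k}\,\min\{2\epsilon_\infty(\pi^\star),\;C\epsilon_1(\pi^\star)\}+\delta, \tag{1.2}$$

where $\epsilon_1$ is a weighted $L_1$ error over the *original* states. The term $C\epsilon_1$ is the main improvement, and it is already obtained with $k=1$.

The idea, described in Section 3, is that the appropriate amount of robustness depends on how a group is entered. If the group is entered with high probability, the hidden state cannot be concentrated on rare outliers. If it is entered with low probability, it can. TRAM passes this information from one decision to the next as a single number, which we call a target.

Section 4 proves (1.2), a version with local weights in place of $C$, and a finite-sample version. Section 5 determines the best exponent of the error that a polynomial-time algorithm can achieve without memory.

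## 2 Preliminaries

An MDP has finite sets of states $\mathcal X$ and actions $\mathcal A$ with $|\mathcal A|\ge2$, transition probabilities $P(y|x,a)$, rewards $r(x,a)\in[0,1]$, an initial distribution $\alpha$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$, $[z]_+=\max\{z,0\}$, and $\|f\|_{1,w}=\sum_xw(x)|f(x)|$. A scalar added to a vector is added to each entry.

The aggregation is a map $\theta$ from $\mathcal X$ onto a set $\mathcal S$ of $K$ aggregate states. Let $\mathcal X_s=\theta^{-1}(s)$ and $(\Phi V)(x)=V(\theta(x))$. The set $\Pi$ consists of the stationary aggregated policies $\pi:\mathcal S\to\triangle^{\mathcal A}$, and $\pi^\star$ maximizes $\rho$ over $\Pi$. Each $\pi\in\Pi$ has a value function $v^\pi$ and a Bellman operator $T_\pi f=r_\pi+\gamma P_\pi f$.

The MDP has *concentration coefficient* $C$ for a distribution $\mu$ when

$$P(y|x,a)\le C\mu(y)\qquad\text{for all }x,a,y .$$

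Put $u=C\mu$ and $\sigma=(1-\gamma)\alpha+\gamma\mu$. Necessarily $C\ge1$. Every finite MDP has such a pair, since one can take $u(y)=\max_{x,a}P(y|x,a)$. We use three measures of error, each minimized over $V\in\mathbb R^{\mathcal S}$:

$$\epsilon_\infty(\pi)=\min_V\|v^\pi-\Phi V\|_\infty,\qquad \epsilon_1(\pi)=\min_V\|v^\pi-\Phi V\|_{1,\mu},\qquad \beta(\pi)=\min_V\|T_\pi\Phi V-\Phi V\|_{1,\sigma}.$$

As in the analysis of RAAM, the model is first assumed to be given in full, with rational entries. Sampling is treated in Section 4.1.

## 3 TRAM: Target-Based Robust Aggregation for MDPs

This section defines the algorithm and bounds its running time. Fix $k\ge1$ and $\delta\in(0,1]$, and set

$$\kappa=\frac{\delta}{7H},\qquad \mathcal G=\{0,\kappa,2\kappa,\dots\}\cap[0,H],\qquad N=\lceil H\ln(1/\kappa)\rceil .$$

The elements of $\mathcal G$ are the *targets*. The *shortfall* of a function $q$ below a number $\tau$ in the aggregate state $s$ is

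$$J_s(\tau,q)=\sum_{y\in\mathcal X_s}u(y)\,[\tau-q(y)]_+ .$$

Since $q\ge\tau-[\tau-q]_+$, every vector $0\le\nu\le u$ and every real $\tau$ satisfy

$$\sum_{y\in\mathcal X_s}\nu(y)q(y)\ \ge\ \nu(\mathcal X_s)\,\tau-J_s(\tau,q). \tag{3.1}$$

The right-hand side depends on $\nu$ only through the aggregate probability $\nu(\mathcal X_s)$.

A *plan* $p$ starts in an aggregate state $s_0$ and takes $k$ actions. Each action is drawn from a distribution that depends on the aggregate states and actions seen since the plan began. Let $h=(s_0,a_0,\dots,s_{k-1},a_{k-1})$ be the resulting history. On observing $s_k=s'$, the plan draws a new target from a distribution $p(\cdot|h,s')$ on $\mathcal G$.

Along the underlying trajectory, define

$$R=\sum_{t<k}\gamma^tr(x_t,a_t),\qquad m_{s'}=P(\mathcal X_{s'}|x_{k-1},a_{k-1}).$$

Given a table $D:\mathcal S\times\mathcal G\to\mathbb R_+$ of shortfalls, the *robust value* of $p$ from $x_0=x$ is

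$$q_p^D(x)=\mathbb E_x^p\Big[R+\gamma^k\sum_{s'\in\mathcal S}\sum_{\tau\in\mathcal G}p(\tau|h,s')\big(m_{s'}\tau-D(s',\tau)\big)\Big]. \tag{3.2}$$

Below, $\operatorname{up}(z)$ rounds $z$ up to a multiple of $\kappa/K$, and $p$ ranges over the plans that start in $s$.

---

**Algorithm 1:** TRAM

**Input:** the MDP, $\theta$, $u$, $k$, $\delta$. **Output:** a controller $\tilde\pi$.

1. For all $s,\tau$, set $D_0(s,\tau)\leftarrow\operatorname{up}(J_s(\tau,0))$.
2. For $i=0,\dots,N$ and all $s,\tau$, set $D_{i+1}(s,\tau)\leftarrow\operatorname{up}\big(\min_pJ_s(\tau,q_p^{D_i})\big)$.
3. Let $p_{s,\tau}$ be a minimizer in the last iteration, $i=N$.
4. Let $p_s$ maximize $\sum_{x\in\mathcal X_s}\alpha(x)q_p^{D_N}(x)$.
5. Return the following controller. Begin with $p_s$, where $s$ is the initial aggregate state. Whenever a plan ends in $s'$ with target $\tau$, continue with $p_{s',\tau}$.

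---

The controller never observes an original state and does not track a belief. It carries only the target, which takes $O(\log(2H/\delta))$ bits, from one plan to the next.

The next example shows how far apart the error measures can be.

**Example 3.1.** *Two states $x_1,x_2$ form one aggregate state. The initial distribution and all transition distributions equal $\mu=(1-\eta,\eta)$ with $0<\eta<1/2$, so $C=1$. One action pays $1$ in $x_1$ and $0$ in $x_2$. The other always pays $1/2$. The policy $\pi^\star$ takes the first action, with $\epsilon_\infty(\pi^\star)=1/2$ and $\epsilon_1(\pi^\star)=\eta$. Its largest absolute Bellman residual is at least $1/2$ for every $V$. Fully robust RAAM takes the second action and loses $(1/2-\eta)H$. By (1.2), TRAM loses at most $\eta H+\delta$.*

Tuning the robustness of RAAM would repair this small example. Theorem 5.2 shows that no efficient tuning gives a linear bound in general.

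### 3.1 Computational Complexity

There are exponentially many deterministic plans, even for $k=1$. However, (3.2) is linear in the probabilities with which a plan makes its sequences of choices, so each optimization in Algorithm 1 is a linear program.

**Theorem 3.2.** *Algorithm 1 runs in time polynomial in the input size, $H$, $1/\delta$, and $(K|\mathcal A|)^k$. For all $i\le N$, $s$, $\tau$, and plans $p$ starting in $s$:*

- *(a) $D_i(s,0)=0$;*
- *(b) $D_{i+1}(s,\tau)\le J_s(\tau,q_p^{D_i})+2\kappa/K$;*
- *(c) $J_s(\tau,q_{p_{s,\tau}}^{D_N})\le D_N(s,\tau)+\kappa/K$;*
- *(d) $\sum_{x\in\mathcal X_s}\alpha(x)q_{p_s}^{D_N}(x)\ge\sum_{x\in\mathcal X_s}\alpha(x)q_p^{D_N}(x)-2\kappa/K$.*

The proof is in Appendix B.1. The loss analysis uses only (a)–(d), which include slack for sampling error.

## 4 Performance Loss Bounds

The following theorem is our main result. One run of the algorithm competes with every policy in $\Pi$, without knowing any of the approximation errors.

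**Theorem 4.1.** *The controller $\tilde\pi$ returned by Algorithm 1 satisfies, for every $\pi\in\Pi$,*

$$\rho(\pi)-\rho(\tilde\pi)\le\min\left\{\frac{2\gamma^k\epsilon_\infty(\pi)}{1-\gamma^k},\ \frac{\gamma^kC\,\epsilon_1(\pi)}{1-\gamma^k},\ \frac{C\,\beta(\pi)}{1-\gamma}\right\}+\delta. \tag{4.1}$$

We first compare the three terms with earlier guarantees. Because $\gamma^k/(1-\gamma^k)\le\gamma H/k$, the first term is at most $\gamma/k$ times (1.1). This gain from $k$ is the familiar benefit of multistep lookahead. Efroni *et al.* (2020) obtain it for aggregation with $L_\infty$ error, using a policy that observes the original state.

The second term depends only on the average error in one value function. To our knowledge, no earlier polynomial-time aggregation method has such a guarantee against all of $\Pi$.

The third term strengthens both weighted bounds of Petrik and Subramanian (2014). The second part of their Theorem 4.1 replaces each residual $|T_\pi\Phi V-\Phi V|(x)$ by its maximum over the aggregate state containing $x$. Their Theorem 4.4 avoids this maximum, but its bound is the third term of (4.1) multiplied by twice an "aggregation correlation coefficient". We need neither the maximum nor that coefficient. In this comparison we read their bounds with the factor $C$ and the mixture $(1-\gamma)\alpha+\gamma\mu$ that appear in their proofs.

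The proof rests on two lemmas. The first shows that the controller nearly achieves its robust return

$$\rho^-=\sum_x\alpha(x)\,q^{D_N}_{p_{\theta(x)}}(x).$$

**Lemma 4.2.** $\rho(\tilde\pi)\ge\rho^--H\kappa$.

*Proof.* Let $q_\tau(x)=q^{D_N}_{p_{\theta(x),\tau}}(x)$. Let $\tilde v_\tau(x)$ be the true return from $x$ when the controller starts with $p_{\theta(x),\tau}$, and put $e=\max_{x,\tau}(q_\tau(x)-\tilde v_\tau(x))$.

Apply (3.1) and (c) with $\nu=P(\cdot|x_{k-1},a_{k-1})$ to get

$$\sum_{y\in\mathcal X_{s'}}\nu(y)\tilde v_\tau(y)\ge m_{s'}\tau-D_N(s',\tau)-\kappa/K-m_{s'}e .$$

Given $h$ and $s'$, the target is drawn independently of the original states. We may therefore average over $\tau\sim p(\cdot|h,s')$ and sum over $s'$. This shows that running any plan $p$ from $x$, and then continuing with the controller, returns at least

$$q_p^{D_N}(x)-\gamma^k(\kappa+e).$$

Taking $p=p_{\theta(x),\tau}$ gives $e\le\gamma^k(\kappa+e)$, so $\kappa+e\le\kappa/(1-\gamma^k)\le H\kappa$. Taking $p=p_{\theta(x)}$ proves the lemma. $\square$

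The second lemma bounds $\rho^-$ from below. Call $f\in\mathbb R^{\mathcal X}$ a *certificate* for $\pi\in\Pi$ if there are vectors $V_h\in\mathbb R^{\mathcal S}$, one for each history $h$, such that

$$f(x)\le\mathbb E^\pi_x\Big[R+\gamma^k\sum_{s'}\big(m_{s'}V_h(s')-J_{s'}(V_h(s'),f)\big)\Big]\qquad\text{for all }x. \tag{4.2}$$

When all $V_h$ equal one vector $V$, this condition reads

$$f\le T_\pi^k\Phi V-\gamma^k\,u^{\mathsf T}[\Phi V-f]_+ . \tag{4.3}$$

**Lemma 4.3.** *Every certificate $f$ satisfies $\rho^-\ge\alpha^{\mathsf T}f-6H\kappa$.*

*Proof.* Inequalities (3.1) and (4.2) give $f\le T_\pi^kf$. Iterating, $f\le v^\pi\le H$.

Define $\Delta_0=H$ and $\Delta_{i+1}=\gamma^k(\Delta_i+3\kappa)$. We show by induction that, for every $i\le N$ and $s$,

$$\text{some plan } p \text{ has }\quad q_p^{D_i}\ge f-\Delta_i\quad\text{on }\mathcal X_s. \tag{4.4}$$

For $i=0$, a plan that always chooses target $0$ has a nonnegative robust value by (a), and $f-\Delta_0\le0$.

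Assume (4.4) for some $i<N$ and write $f_i=f-\Delta_i$. By (b),

$$D_{i+1}(s',\tau)\le J_{s'}(\tau,f_i)+2\kappa/K\qquad\text{for all }s',\tau. \tag{4.5}$$

Consider the plan that draws its actions from $\pi$ and chooses its target as follows. Given $h$ and $s'$, let $z=V_h(s')-\Delta_i$. If $z<0$, take $\tau=0$. Otherwise, take the largest $\tau\in\mathcal G$ with $\tau\le z$. We claim that every $m\in[0,u(\mathcal X_{s'})]$ satisfies

$$m\tau-D_{i+1}(s',\tau)\ge mz-J_{s'}(z,f_i)-m\kappa-2\kappa/K. \tag{4.6}$$

There are three cases.

- If $z<0$, the left-hand side is zero by (a), and the right-hand side is negative.
- If $0\le z\le H$, then $z-\kappa\le\tau\le z$. The claim follows from (4.5), because $J_{s'}$ is nondecreasing in its first argument.
- If $z>H$, the target is the same as for $z=H$. Since $f_i\le H$, the function $z\mapsto mz-J_{s'}(z,f_i)$ has slope $m-u(\mathcal X_{s'})\le0$ on $[H,\infty)$. The previous case then gives the claim.

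Note that $J_{s'}(z,f_i)=J_{s'}(V_h(s'),f)$. Apply (4.6) with $m=m_{s'}$, sum over $s'$ using $\sum_{s'}m_{s'}=1$, and substitute in (3.2). By (4.2),

$$q_p^{D_{i+1}}\ge f-\gamma^k(\Delta_i+3\kappa)=f-\Delta_{i+1}.$$

This completes the induction.

Finally, $\Delta_N\le\gamma^NH+3H\kappa\le4H\kappa$. Summing (d) over $s$ costs a further $2\kappa\le2H\kappa$. $\square$

*Proof of Theorem 4.1.* The two lemmas give

$$\rho(\tilde\pi)\ge\alpha^{\mathsf T}f-\delta\qquad\text{for every certificate }f. \tag{4.7}$$

It remains to construct certificates close to $v^\pi$.

For the first two terms, take any $V$ and put

$$e=v^\pi-\Phi V,\qquad E=\max_{x,a}\sum_yP(y|x,a)e(y)+u^{\mathsf T}[-e]_+,\qquad c=\frac{\gamma^kE}{1-\gamma^k}.$$

Let $f=v^\pi-c$ and $V'=V-c$. Then $\Phi V'-f=-e$, and

$$T^k_\pi\Phi V'-\gamma^ku^{\mathsf T}[-e]_+=v^\pi-\gamma^k\big(P_\pi^ke+c+u^{\mathsf T}[-e]_+\big)\ge v^\pi-\gamma^k(E+c)=f.$$

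Thus (4.3) holds, and the loss is at most $c+\delta$.

If $V(s)=\min_{x\in\mathcal X_s}v^\pi(x)$, then $0\le e\le2\epsilon_\infty(\pi)$, so $E\le2\epsilon_\infty(\pi)$. This proves the first term. For every $V$ we also have $E\le u^{\mathsf T}[e]_++u^{\mathsf T}[-e]_+=C\|e\|_{1,\mu}$, which proves the second.

For the third term, take any $V$ and put

$$g=T_\pi\Phi V-\Phi V,\qquad z=u^{\mathsf T}[-g]_+,\qquad V'=V-\gamma Hz,\qquad f=T_\pi\Phi V-\gamma Hz.$$

Then $\Phi V'-f=-g$ and $f=T_\pi\Phi V'-\gamma z$. By (3.1), the last expression is at most $T_\pi f$. Monotonicity of $T_\pi$ now gives

$$f\le T_\pi^{k-1}f=T_\pi^k\Phi V'-\gamma^kz,$$

which is (4.3). Moreover,

$$v^\pi-f=\sum_{t\ge1}\gamma^tP_\pi^tg+\gamma Hz\le\gamma H\big(u^{\mathsf T}[g]_++u^{\mathsf T}[-g]_+\big)\le HC\|g\|_{1,\sigma},$$

where the last step uses $\gamma\mu\le\sigma$. The result follows from (4.7). $\square$

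### 4.1 Local Weights and Sampled Weights

A single vector $u$ must dominate every transition in the MDP, so $C$ can be large when the dynamics are local. It suffices to dominate the transitions out of one aggregate state at a time. Define

$$u_{s,a}(y)=\max_{x\in\mathcal X_s}P(y|x,a),\qquad \epsilon_{\rm loc}(\pi)=\max_{s,a}\min_V\|v^\pi-\Phi V\|_{1,u_{s,a}}.$$

We have $\epsilon_{\rm loc}(\pi)\le C\epsilon_1(\pi)$ for every valid pair $(C,\mu)$. The total mass of $u_{s,a}$ is close to one when the states in $\mathcal X_s$ have nearly identical transitions, however large $C$ is.

**Theorem 4.4.** *In time polynomial in the quantities of Theorem 3.2, one can compute a finite-memory controller $\tilde\pi$ that observes only aggregate states and satisfies, for every $\pi\in\Pi$,*

$$\rho(\pi)-\rho(\tilde\pi)\le\frac{\gamma^k\epsilon_{\rm loc}(\pi)}{1-\gamma^k}+\delta .$$

*Proof.* Tag each state with the preceding pair $\ell=(s,a)$, using a dummy tag initially. Aggregate $(\ell,y)$ to $(\ell,\theta(y))$. A controller can maintain the tag itself, and the value functions of policies in $\Pi$ are unchanged. The vector $u(\ell,y)=u_\ell(y)$, set to zero for the dummy tag, dominates all transitions of the tagged MDP. Run Algorithm 1 on this MDP.

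Let $V_\ell$ attain the inner minimum in $\epsilon_{\rm loc}(\pi)$. Put $c=\gamma^k\epsilon_{\rm loc}(\pi)/(1-\gamma^k)$ and $f=v^\pi-c$. If $h$ ends with the pair $\ell$, set $V_h(\ell,s')=V_\ell(s')-c$. For the other tags set $V_h=\min_xf(x)$, which makes their terms in (4.2) zero. The sum in (4.2) is then

$$\sum_yP(y|x_{k-1},a_{k-1})V_\ell(\theta(y))-c-u_\ell^{\mathsf T}[\Phi V_\ell-v^\pi]_+\ \ge\ \sum_yP(y|x_{k-1},a_{k-1})v^\pi(y)-c-\epsilon_{\rm loc}(\pi).$$

Since $\gamma^k(c+\epsilon_{\rm loc}(\pi))=c$, the function $f$ is a certificate, and (4.7) applies. $\square$

The shortfall is an expectation under $\mu$. Unlike a minimum over an aggregate state, it can be estimated from a small sample.

**Theorem 4.5.** *Suppose that $C$ is known, that independent states can be drawn from $\mu$ and $\alpha$, and that a simulator returns the reward and a next state for any action at any state already seen. Then a sampled version of Algorithm 1 satisfies (4.1) for all $\pi\in\Pi$ with probability at least $1-\delta'$. Its sample size and running time are polynomial in $(K|\mathcal A|)^k$, $C$, $H$, $1/\delta$, and $\log(1/\delta')$, with no dependence on $|\mathcal X|$.*

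Each draw, simulator call, and evaluation of $\theta$ counts as one operation. The proof is in Appendix B.2.

## 5 Stationary Policies

RAAM returns a policy in $\Pi$, whereas TRAM uses memory. An average-error guarantee is also possible within $\Pi$, alongside (1.1), but it has a square root.

**Theorem 5.1.** *In time polynomial in the input size, $H$, and $1/\delta$, one can compute $\tilde\pi\in\Pi$ such that, for every $\pi\in\Pi$,*

$$\rho(\pi)-\rho(\tilde\pi)\le\min\Big\{2H\epsilon_\infty(\pi),\ 3CH^{3/2}\sqrt{\beta(\pi)}\Big\}+\delta .$$

The algorithm solves logarithmically many robust MDPs and keeps the best policy; see Appendix B.3.

The square root cannot be improved under the *exponential time hypothesis* (ETH). ETH states that, for some $c>0$, satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $O(2^{cn})$ (Impagliazzo *et al.*, 2001).

**Theorem 5.2.** *Assume ETH, and fix a rational $\gamma\in(0,1)$ and constants $B,c>0$. No deterministic algorithm with running time polynomial in the input size and $1/\delta$ always returns $\tilde\pi\in\Pi$ satisfying*

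$$\rho(\pi^\star)-\rho(\tilde\pi)\le B\max\{\epsilon_1(\pi^\star),\beta(\pi^\star)\}^{1/2+c}+\delta .$$

*This holds even when the input includes a distribution $\mu$ for which $C=2$.*

The proof is in Appendix A. The obstacle is purely computational, since $\pi^\star$ itself is stationary and has zero loss.

## 6 Conclusion

TRAM replaces the worst-case error in the guarantee for robust aggregation by an average error, in polynomial time and with no assumption beyond the concentration coefficient. It does so by remembering a target. Without memory, the best exponent of the average residual achievable in polynomial time is exactly $1/2$ under ETH.

We have not shown that the factor $C/(1-\gamma)$ is optimal for controllers, or that the power of $H$ in Theorem 5.1 is optimal. Our results are theoretical, and the linear programs would need to be solved more economically for large applications.

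## A Why the Controller Needs Memory

This appendix proves Theorem 5.2. Symbols introduced here are local to it.

We use the quasi-linear PCP theorem (Ben-Sasson and Sudan, 2008; Dinur, 2007), in the form stated by Dinur and Manurangsi (2018, Theorem 6). There are constants $\zeta,\Delta,c_0>0$ and a polynomial-time map from 3-CNF formulas with $n$ clauses to 3-CNF formulas with $m=O(n\log^{c_0}n)$ clauses, in which each variable occurs in at most $\Delta$ clauses. Satisfiable formulas are mapped to satisfiable formulas. For an unsatisfiable input, every assignment violates more than $\zeta m$ clauses of the output.

We work with the output formula and take disjoint copies, if necessary, so that $m\ge n$. Throughout, $n$ is sufficiently large.

**Groups and labels.** Let $b$ be a power of two in $[\log^{c_0+1}n,\,2\log^{c_0+1}n)$, and let $L=b^4$. Split the clauses into $b^8$ blocks of at most $2m/b^8$ clauses each. Choose $L$ *groups* of blocks such that:

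- each group contains at most $2b^7$ blocks;
- any $b^2$ distinct groups together miss fewer than $b^3$ blocks.

Such groups exist. If each block joins each group independently with probability $1/b$, the Chernoff and union bounds give a failure probability of at most

$$Le^{-b^7/3}+L^{b^2}(b^8)^{b^3}e^{-b^4}<1.$$

Exhaustive search finds the groups in time $2^{\operatorname{poly}(b)}$.

Let $W_i$ be the set of variables occurring in group $i$. Then $|W_i|\le12m/b=O(n/\log n)$. Any $b^2$ groups miss fewer than $2m/b^5$ clauses, and hence fewer than $6m/b^5$ variables.

A *label* is an index $i$ together with an assignment to $W_i$ that satisfies group $i$. Fix an integer $M\ge2$ with $(2-1/M)(1/2+c)>1$, and put $\ell=4M+1$ and $t=\ell+2M\ell+1$. A *labeling* of $(i_1,\dots,i_t)\in[L]^t$ is a tuple of labels with these indices that agree on all shared variables.

Labels of this kind come from Dinur and Manurangsi (2018). We need a soundness statement for sets of labels much larger than the number of groups.

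**Lemma A.1.** *If the formula is unsatisfiable and $\Lambda$ is a set of at most $L^M$ labels, then at most half of the tuples in $[L]^t$ have a labeling that uses only labels in $\Lambda$.*

*Proof.* Call two labels *far* if they disagree on at least $6m/b^5$ variables.

First, any $b^2$ labels with distinct indices include a far pair. Otherwise they conflict on fewer than $b^4\cdot6m/b^5=6m/b$ variables. An assignment that follows them on all their other variables would violate at most $6\Delta m/b+2m/b^5<\zeta m$ clauses, which is impossible.

Call a prefix $(i_1,\dots,i_\ell)$ *bad* if the disagreement set of some far pair in $\Lambda$ is disjoint from $W_{i_1}\cup\dots\cup W_{i_\ell}$. Each such disagreement set is disjoint from fewer than $b^2=L^{1/2}$ of the sets $W_i$. The number of bad prefixes is therefore at most $L^{2M+\ell/2}=L^{\ell-1/2}$.

Now fix a prefix that is not bad and one of the at most $L^{M\ell}$ ways to label it from $\Lambda$. Two labels in $\Lambda$ that both agree with all the prefix labels cannot be far, since their disagreement set is disjoint from the prefix variables. By the first observation, such labels have fewer than $L^{1/2}$ distinct indices. Thus at most

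$$L^{M\ell+(t-\ell)/2}=L^{t-\ell-1/2}$$

extensions of the prefix have a labeling in $\Lambda$.

The total fraction of tuples with a labeling in $\Lambda$ is at most $2L^{-1/2}\le1/2$. $\square$

**The MDP.** If some tuple has no labeling at all, the formula is unsatisfiable and we stop. Otherwise let $\eta=L^{-M}$.

Identify the labels with distinct elements of a field $\mathbb F$ of characteristic two, chosen as small as possible subject to this and to $|\mathbb F|\ge1/\eta$. Fix $Z\subset\mathbb F$ of size $\eta|\mathbb F|$. For $\omega=(\omega_1,\omega_2)\in\Omega=\mathbb F^2$, define

$$\chi_\lambda(\omega)=\mathbf 1\{\omega_1\lambda+\omega_2\in Z\}.$$

For uniform $\omega$, these indicators are pairwise independent and have mean $\eta$.

The MDP has one start state for each tuple in $[L]^t$, two states $\omega^+,\omega^-$ for each $\omega\in\Omega$, and an absorbing sink. Each pair $\{\omega^+,\omega^-\}$ is an aggregate state, and all other aggregate states are singletons. The initial distribution is uniform on the start states.

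The actions at a start state are its labelings. The labeling $(\lambda_1,\dots,\lambda_t)$ leads to

$$\omega^+\text{ with probability }\frac{1}{2t|\Omega|}\sum_{j=1}^t\chi_{\lambda_j}(\omega),\qquad \omega^-\text{ with probability }\frac{\eta}{2|\Omega|},$$

and otherwise to the sink. At $\omega^\pm$ the actions are *accept* and *reject*, and both lead to the sink. Accepting pays $1$ at $\omega^+$ and $0$ at $\omega^-$. Every other reward is $1/2$. Duplicating actions gives all states the same action set.

Set $\mu(\omega^+)=1/(4|\Omega|)$ and $\mu(\omega^-)=\eta/(4|\Omega|)$. Put the remaining mass, which is at least $1/2$, on the sink. Then $C=2$ is valid. Because $t$ is constant, the construction takes time $2^{O(n/\log n)}$.

For $\pi\in\Pi$, let $w_\lambda$ be the probability that a uniformly random position of its first action holds the label $\lambda$. Let $F=\sum_\lambda w_\lambda\chi_\lambda$, so that $\mathbb E_\omega F=\eta$. Let $a(\omega)$ be the probability of accepting at $\omega$. Then

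$$\rho(\pi)=\frac H2+\frac\gamma4\,Y(\pi),\qquad Y(\pi)=\mathbb E_\omega[a\,(F-\eta)]\le\eta-\mathbb E_\omega\min\{F,\eta\}. \tag{A.1}$$

**Satisfiable formulas.** Use the $L$ labels induced by a satisfying assignment, and accept exactly when $F>0$. This event has probability at most $L\eta$, so $Y(\pi^\star)\ge\eta-L\eta^2$.

By (A.1), every optimal policy $\pi^\star$ has $\mathbb E\min\{F,\eta\}\le L\eta^2$, and hence $\Pr(F\ge\eta)\le L\eta$. An optimal policy never accepts when $F<\eta$. It therefore accepts on at most an $L\eta$ fraction of $\Omega$.

Choose $V$ to match $v^{\pi^\star}$ on the singletons and at each $\omega^+$. The error is at most $1$, and it occurs only at states $\omega^-$ with $a(\omega)>0$. Thus $\epsilon_1(\pi^\star)\le L\eta^2$.

Next, replace the value of $V$ at each start state by $T_{\pi^\star}\Phi V$. No transition enters a start state, so the Bellman residual now vanishes outside the same states $\omega^-$, where its magnitude is at most $1$. Hence $\beta(\pi^\star)\le L\eta^2$ as well.

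Since $L\eta^2=\eta^{2-1/M}$, the choice of $M$ implies that an algorithm as in Theorem 5.2, run with $\delta=\eta^2$, returns a policy with

$$Y(\tilde\pi)\ge\eta-o(\eta). \tag{A.2}$$

**Unsatisfiable formulas.** Fix any $\pi\in\Pi$ and let $\Lambda=\{\lambda:w_\lambda>\eta\}$, so that $|\Lambda|\le L^M$. By Lemma A.1, in at least half of the start states every action contains a label outside $\Lambda$. Therefore

$$\bar w:=\sum_{\lambda\notin\Lambda}w_\lambda\ge\frac1{2t}.$$

Let $F'=\sum_{\lambda\notin\Lambda}w_\lambda\chi_\lambda$. Pairwise independence gives

$$\mathbb EF'=\eta\bar w,\qquad \mathbb E(F')^2\le\eta^2\bar w^2+\eta\sum_{\lambda\notin\Lambda}w_\lambda^2\le2\eta^2\bar w.$$

Using $F\ge F'$ and $\min\{z,\eta\}\ge z-z^2/(4\eta)$, we obtain $\mathbb E\min\{F,\eta\}\ge\eta\bar w/2$. By (A.1),

$$Y(\pi)\le\eta-\frac{\eta}{4t}\qquad\text{for every }\pi\in\Pi. \tag{A.3}$$

Computing $Y(\tilde\pi)$ exactly distinguishes (A.2) from (A.3). This decides satisfiability in time $2^{O(n/\log n)}$ and contradicts ETH. $\square$

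## B Technical Proofs

### B.1 Computational Complexity

*Proof of Theorem 3.2.* We represent plans in sequence form (Koller *et al.*, 1996). For a history $h_t=(s_0,a_0,\dots,s_t,a_t)$, let $p(h_t)$ be the product of the plan's action probabilities along it. Also let $p(h_{k-1},s',\tau)=p(h_{k-1})p(\tau|h_{k-1},s')$. These vectors are exactly the nonnegative solutions of

$$\sum_ap(s_0,a)=1,\qquad \sum_ap(h_t,s',a)=p(h_t)\ \ (t<k-1),\qquad \sum_\tau p(h_{k-1},s',\tau)=p(h_{k-1}).$$

A plan is recovered by taking ratios, with arbitrary choices where a denominator is zero.

Suppose that the actions of $h_t$ are executed from $x$. Let $O_x(h_t)$ be the probability of observing the aggregate states in $h_t$. Let $O_x(h_t,s')$ be the probability of observing them followed by $s'$. Let $R_x(h_t)$ be the expectation of $r(x_t,a_t)$ times the indicator of the first event. All three are computed by forward recursion, and

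$$q_p^D(x)=\sum_{t<k}\gamma^t\sum_{h_t}p(h_t)R_x(h_t)+\gamma^k\sum_{h,s',\tau}p(h,s',\tau)\big(\tau O_x(h,s')-D(s',\tau)O_x(h)\big), \tag{B.1}$$

where $h$ ranges over histories with $k$ actions.

This expression is linear in $p$. With one slack variable for each positive part, every optimization in Algorithm 1 is a linear program of polynomial size. There are $O(NK|\mathcal G|)$ of them, and rounding keeps the bit lengths of the tables polynomial.

If $D_i(\cdot,0)=0$, a plan with all targets equal to zero has $q_p^{D_i}\ge0$. This proves (a) by induction, and it also gives $D_1\le D_0$. By (B.1), lowering $D$ raises $q_p^D$ and so lowers the shortfall. The update is therefore monotone, and $D_{i+1}\le D_i$ for all $i$. In particular,

$$J_s(\tau,q_{p_{s,\tau}}^{D_N})\le D_{N+1}(s,\tau)\le D_N(s,\tau),$$

which implies (c). Properties (b) and (d) follow from Lines 2 and 4. $\square$

### B.2 Finite Samples

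*Proof of Theorem 4.5.* Collect the quantities $R_x$ and $O_x$ appearing in (B.1) into a vector $\psi(x)\in[0,1]^d$, where $d\le(k+2)(K|\mathcal A|)^k$. Each entry is the mean of a $[0,1]$-valued variable obtained from at most $k$ simulator calls.

Draw $n$ states from $\mu$ and $n$ from $\alpha$. At each drawn state, estimate each entry of $\psi$ from $n'$ runs. Execute Algorithm 1 with these estimates. In place of $u$, put weight $C/n$ on each draw from $\mu$. In place of $\alpha$, put weight $1/n$ on each draw from $\alpha$.

The estimates are nonnegative, so the monotonicity argument in Appendix B.1 still applies. Thus (a) holds, the tables are nonincreasing in $i$, and $\sum_s\max_\tau D_i(s,\tau)\le CH+\kappa$. By (B.1), every $q_p^{D_i}$ has the form $w^{\mathsf T}\psi$ with $w\in[-W,W]^d$, where $W=CH+1$.

Consider the functions

$$x\mapsto\mathbf 1\{x\in\mathcal X_s\}[\tau-w^{\mathsf T}\psi(x)]_+,\qquad x\mapsto\mathbf 1\{x\in\mathcal X_s\}\,w^{\mathsf T}\psi(x).$$

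They are bounded in magnitude by $2dW$ and are $d$-Lipschitz in $w$ for the maximum norm. Put $\iota=\kappa/(4CK)$ and cover $[-W,W]^d$ by a grid of mesh $\iota/d$. By Hoeffding's inequality and a union bound,

$$n=O\Big((dW/\iota)^2\big(d\log(dW/\iota)+\log(K|\mathcal G|/\delta')\big)\Big)$$

draws make all empirical means on the grid accurate to $\iota$, with probability at least $1-\delta'/2$. They are then accurate to $3\iota$ for all $w$.

Similarly, $n'=O((dW/\iota)^2\log(nd/\delta'))$ runs make all estimated entries of $\psi$ accurate to $\iota/(dW)$, with probability at least $1-\delta'/2$. This changes each function value by at most $\iota$.

On these two events, every sampled objective is within $4C\iota=\kappa/K$ of the true objective, simultaneously for all plans and all tables produced. Property (b) incurs this error once, plus the rounding error $\kappa/K$. Property (c) incurs it once, and (d) twice. Hence (a)–(d) hold, and the proof of Theorem 4.1 applies. $\square$

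### B.3 The Square-Root Bound

*Proof of Theorem 5.1.* For $\lambda\ge1$, let

$$\mathcal Q^\lambda_s=\{\xi\in\triangle^{\mathcal X_s}:\ \sigma(\mathcal X_s)\,\xi(x)\le\lambda\sigma(x)\text{ for all }x\in\mathcal X_s\},$$

and let $\mathcal Q_s^\infty=\triangle^{\mathcal X_s}$. Sets of this form appear in Petrik and Subramanian (2014, Section 4.1). Define the monotone $\gamma$-contraction

$$(\mathcal L_\lambda V)(s)=\max_{p\in\triangle^{\mathcal A}}\min_{\xi\in\mathcal Q_s^\lambda}\sum_{x,a}\xi(x)p(a)\Big(r(x,a)+\gamma\sum_yP(y|x,a)V(\theta(y))\Big),$$

with fixed point $V^\lambda$. Each evaluation is a linear program.

Value iteration from zero, rounded down to a sufficiently fine grid, produces nondecreasing iterates. In polynomial time it gives $\hat V\in[0,H]^{\mathcal S}$ with $V^\lambda-\delta/2\le\hat V\le\mathcal L_\lambda\hat V$. Let $\pi_\lambda$ attain the maxima in $\mathcal L_\lambda\hat V$.

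Compute $\pi_\lambda$ for $\lambda=1,2,4,\dots,\bar\lambda$ and for $\lambda=\infty$, where $\bar\lambda$ is the first power of two that is at least $2CH^2/\delta$. Evaluate these policies exactly and return the best.

*Lower bound on $\rho(\pi_\lambda)$.* Let $\hat g=T_{\pi_\lambda}\Phi\hat V-\Phi\hat V$. Then $\hat g\ge-H$, and $\xi^{\mathsf T}\hat g\ge0$ for all $\xi\in\mathcal Q_s^\lambda$. The normalized occupancy frequency $d$ of $\pi_\lambda$ satisfies $d\le C\sigma$ and

$$\rho(\pi_\lambda)=\alpha^{\mathsf T}\Phi\hat V+Hd^{\mathsf T}\hat g.$$

If $d(\mathcal X_s)>C\sigma(\mathcal X_s)/\lambda$, the conditional distribution of $d$ on $\mathcal X_s$ belongs to $\mathcal Q_s^\lambda$, so $s$ contributes a nonnegative amount. The remaining aggregate states have total mass at most $C/\lambda$. With $1/\infty=0$, it follows that

$$\rho(\pi_\lambda)\ge\alpha^{\mathsf T}\Phi V^\lambda-CH^2/\lambda-\delta/2. \tag{B.2}$$

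*Lower bound on $V^\lambda$.* Fix $\pi\in\Pi$ and $V$, and let $g=T_\pi\Phi V-\Phi V$. Restricting $p$ to $\pi(s)$ can only lower the fixed point of $\mathcal L_\lambda$. Let $\xi_s$ be minimizers at the restricted fixed point. That fixed point is the value of the chain on $\mathcal S$ that follows $\pi$ and redraws $x\sim\xi_s$ at every step.

Started from $\Phi^{\mathsf T}\alpha$, this chain has a normalized occupancy frequency $d'(s)\le C\sigma(\mathcal X_s)$, and

$$\alpha^{\mathsf T}\Phi V^\lambda\ge\alpha^{\mathsf T}\Phi V+H\sum_sd'(s)\,\xi_s^{\mathsf T}g. \tag{B.3}$$

For $\lambda=\infty$, take $V(s)=\min_{x\in\mathcal X_s}v^\pi(x)$. Then $g\ge-2\gamma\epsilon_\infty(\pi)$ and $\alpha^{\mathsf T}\Phi V\ge\rho(\pi)-2\epsilon_\infty(\pi)$. Inequalities (B.2) and (B.3) recover the RAAM bound $2H\epsilon_\infty(\pi)$, up to $\delta/2$.

For finite $\lambda$, the last term of (B.3) is at least $-HC\lambda\,\sigma^{\mathsf T}[-g]_+$. Also, $\rho(\pi)\le\alpha^{\mathsf T}\Phi V+HC\sigma^{\mathsf T}[g]_+$. Minimizing over $V$ gives

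$$\rho(\pi)-\rho(\pi_\lambda)\le HC\lambda\beta(\pi)+CH^2/\lambda+\delta/2.$$

Let $\lambda^\star=\sqrt{H/\beta(\pi)}$, which lies in $[1,\infty]$ because $V=0$ shows that $\beta(\pi)\le1$. If $\lambda^\star\le\bar\lambda$, some grid value lies in $(\lambda^\star/2,\lambda^\star]$, and the first two terms sum to at most $3CH^{3/2}\sqrt{\beta(\pi)}$. Otherwise take $\lambda=\bar\lambda$. The first term is then at most $CH^{3/2}\sqrt{\beta(\pi)}$, and the second is at most $\delta/2$. $\square$

## C Related Work

**Aggregation bounds.** Van Roy (2006) showed that weighting states by an invariant distribution improves the dependence of the loss on the horizon. Lim and Autef (2019) extended the robust approach to kernel averagers. Dong *et al.* (2019) and Russo (2020) obtained losses linear in the horizon for optimistic Q-learning and policy gradient, respectively. Both measure the largest difference of action values within an aggregate state. Agarwal *et al.* (2020) average a model error across aggregate states under the comparator's distribution, while keeping a maximum within each one. These learning results use different access to the MDP from Theorem 4.5.

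**Weighted norms.** The bounds of Munos (2007) for approximate value iteration require small errors at all iterates. Ours concern the value function of a single policy. Distributionally robust approximate dynamic programming (Petrik, 2012) has weighted $L_1$ guarantees and allows general linear features, but it is NP-hard in general. Krishnamurthy *et al.* (2025) study the access model of Theorem 4.5 under the name hybrid resets. They prove sample complexity bounds for policy learning in block MDPs.

**Techniques.** Inequality (3.1) is one direction of the dual formula for conditional value at risk (Rockafellar and Uryasev, 2000). Adding a threshold or risk level to the state is standard in risk-averse MDPs (Bäuerle and Ott, 2011; Chow *et al.*, 2015). Here the objective is risk neutral, and the threshold controls the aggregation error. Penalized constraint violations also appear in smoothed approximate linear programming (Desai *et al.*, 2012). Linear programs over the nodes of a stochastic controller appear in Poupart and Boutilier (2003).

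**Hardness.** Optimizing and approximating memoryless policies are hard in general (Littman, 1994; Lusena *et al.*, 2001). Theorem 5.2 quantifies this hardness in terms of the approximation error. Its clause groups and the use of approximate agreement follow Dinur and Manurangsi (2018).
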